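\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Y}{\mathcal{Y}^*}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf The exact convergence rate of the accelerated randomized\\
Bregman-Kaczmarz method without restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

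\begin{document}
\maketitle

\begin{abstract}
We determine how fast the accelerated randomized Bregman-Kaczmarz method
converges under the usual error bound when it is neither restarted nor tuned.
The known mean-square rate is $\mathcal{O}(1/k^2)$. We prove that the true rate
is $o(1/k^6)$, and that this cannot be improved, even for the sparse Kaczmarz
objective and the identity matrix. The same exact rate holds for Nesterov's
method on smooth convex functions with quadratic growth. The only obstruction
to linear convergence is non-uniqueness of the Lagrange multiplier. With a
unique multiplier the rate is linear, although for $m$ equations it can be $m$
times slower than without acceleration. For the sparse objective the slow rate
is caused by very few iterates: on every consistent system, the expected number
of iterates with error above $\varepsilon$ is polylogarithmic in
$1/\varepsilon$.
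\end{abstract}

\section{Introduction}

Let $\A\in\RR^{m\times n}$ be a nonzero matrix which is read one row, or one
block of rows, at a time, and suppose that the system
\begin{equation}\label{eq:LS}
\A x=b
\end{equation}
is consistent. A strongly convex and possibly nonsmooth function
$f:\RR^n\to\RR$ singles out the solution
\begin{equation}\label{eq:PB}
\hat x=\operatorname*{argmin}_{x\in\RR^n} f(x)\quad\text{subject to}\quad \A x=b.
\end{equation}
The main example is the \emph{sparse objective}
\begin{equation}\label{eq:sparse}
f(x)=\lambda\norm{x}_1+\tfrac12\norm{x}_2^2,\qquad \lambda>0.
\end{equation}
Tondji, Lorenz and Necoara~\cite{TLN} introduced the accelerated randomized
Bregman-Kaczmarz method (ARBK) for~\eqref{eq:PB} and proved
$\EE\norm{x_k-\hat x}_2^2=\mathcal{O}(1/k^2)$. Their experiments
use~\eqref{eq:sparse}. For this objective an error bound holds, and the method
without acceleration (BK) converges linearly~\cite{SL}. Thus, on the problems
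that motivate it, the accelerated method has the weaker asymptotic guarantee.
We ask whether this is a defect of the analysis or of the method. It turns out
to be both, and we find the exact rate.

\subsection{Related work}

ARBK is the primal form of the accelerated coordinate descent method of Fercoq
and Richt\'arik~\cite{FR}. Linear rates for such methods have been obtained by
building a strong convexity constant into the momentum~\cite{LS,LLX}, or by
restarting~\cite{FQ,NF}. The closest work is~\cite{TNL}, which extends ARBK to
blocks and proves an accelerated linear rate under an error bound by means of
restarts. The error bound for~\eqref{eq:sparse} goes back to~\cite{LY,SL}.

With a single block, ARBK is Nesterov's method~\cite{N83} applied to the dual
problem, and more is known. Write its momentum as $1-\alpha/k+o(1/k)$, so that
the classical choice is $\alpha=3$. For strongly convex functions, Su, Boyd and
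Cand\`es~\cite{SBC} obtained $\mathcal{O}(k^{-3})$ when $\alpha\ge9/2$, and
linear convergence was proved later in~\cite{LSY,BCL}. Local linear convergence
under uniqueness and nondegeneracy assumptions is studied in~\cite{TBZ,LFP}.
Under quadratic growth without uniqueness, the best bound we know of is
$\mathcal{O}(k^{-2\alpha/3})$, proved for composite problems and
$\alpha\ge3+3/\sqrt2$ by Aujol, Dossal, Labarri\`ere and
Rondepierre~\cite{ADLR}. At $\alpha=3$ this exponent would be $2$.
Non-uniqueness matters here, since the multiplier of a sparse solution is
typically not unique.

We borrow two ideas. The first is to follow the mechanical energy of the
iterates and to look for damping which the differential equation of~\cite{SBC}
does not see; compare~\cite{SDJS,LSY,BCL}. The second comes from G\"unt\"urk and
Thao~\cite{GT}, who showed that the step lengths of relaxed projections onto
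finitely many subspaces of a finite-dimensional space decay root-exponentially
once they are sorted by size. Theorem~\ref{thm:count} is an analogue for a
random iteration with momentum.

\subsection{Contribution}

Let the rows be grouped into $M$ blocks and assume the error bound. Single rows
correspond to $M=m$, and Nesterov's method to $M=1$.
\begin{itemize}
\item We prove $\EE\norm{x_k-\hat x}_2^2=o(k^{-6})$, together with an explicit
bound for every $k$ (Theorem~\ref{thm:six}).

\item This is best possible: $o(k^{-6})$ cannot be replaced by
$\mathcal{O}(\omega_kk^{-6})$ for any fixed sequence $\omega_k\to0$. We show
this for single rows and the sparse objective (Theorem~\ref{thm:lowsparse}),
and for Nesterov's method in the plane (Theorem~\ref{thm:lownest}).

\item If the multiplier is unique, ARBK converges linearly, with a contraction
factor of the form $1-c/M^2$ (Theorem~\ref{thm:linear}). The order $M^2$ is
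attained on the identity matrix, where BK has the factor $1-1/M$
(Theorem~\ref{thm:slow}).

\item For the sparse objective, with no uniqueness or strict complementarity
assumption, the expected number of all iterates with error above $\varepsilon$
is polylogarithmic in $1/\varepsilon$ (Theorem~\ref{thm:count}). Hence so is
the expected time to reach this accuracy.
\end{itemize}
The difficulty is that sampling noise can return to the momentum all the energy
that a coordinate step removes. We overcome it in the primal space. Whenever
little energy is lost, the iterates $x_k$ nearly follow the classical Kaczmarz
method, and so their residual has to decrease.

\subsection{Outline}

Section~\ref{sec:notation} fixes notation and states the error bound.
Section~\ref{sec:method} describes the method and derives its energy
inequality. The upper bounds are proved in Section~\ref{sec:conv} and the lower
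bounds in Section~\ref{sec:examples}. Section~\ref{sec:concl} lists what
remains open.

\section{Notation and basic notions}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, and
$[n]=\{1,\dots,n\}$. The orthogonal projectors onto the ranges
$\mathcal{R}(\A)$ and $\mathcal{R}(\A^\top)$ are $P$ and $\Pi$, and $\sigma$ is
the smallest positive singular value of $\A$. The columns of $\A$ are
$w_1,\dots,w_n$, and $\A_J$ consists of the columns with index in $J$. By
$\EE_k$ we denote expectation conditional on the steps $0,\dots,k-1$.

We scale $f$ to be $1$-strongly convex. Then its Fenchel conjugate $f^*$ and
the function $\frac12\norm{\cdot}^2-f^*$ are both convex with $1$-Lipschitz
gradient. Every such function $h$ satisfies
$h(u+d)-h(u)-\scp{\nabla h(u)}{d}\ge\frac12\norm{\nabla h(u+d)-\nabla h(u)}^2$,
see~\cite[Theorem~2.1.5]{N04}. With $e=\nabla f^*(u+d)-\nabla f^*(u)$ this gives
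\begin{equation}\label{eq:two}
\tfrac12\norm{e}^2\le f^*(u+d)-f^*(u)-\scp{\nabla f^*(u)}{d}
\le\tfrac12\norm{d}^2-\tfrac12\norm{e-d}^2 .
\end{equation}

The dual of~\eqref{eq:PB} is to minimize $\Psi(y)=f^*(\A^\top y)-\scp{b}{y}$.
Its solution set $\Y$ is nonempty, and we fix a multiplier $\hat y\in\Y$. Put
$\Delta(y)=\Psi(y)-\Psi(\hat y)$. For $x^*=\A^\top y$ and $x=\nabla f^*(x^*)$ we
have $\nabla\Psi(y)=\A x-b$, and the dual gap is the Bregman distance to the
solution~\cite{TLN}:
\begin{equation}\label{eq:gap}
\Delta(y)=D_f^{x^*}(x,\hat x)=f^*(x^*)-\scp{x^*}{\hat x}+f(\hat x)
\ge\tfrac12\norm{x-\hat x}^2 .
\end{equation}

\begin{definition}
Problem~\eqref{eq:PB} satisfies the \emph{error bound} with constant
$\gamma\ge1$ if
\begin{equation}\label{eq:EB}
\Delta(y)\le\gamma\norm{\nabla\Psi(y)}^2\qquad\text{for all }y\in\RR^m .
\end{equation}
\end{definition}

By~\cite[Theorem~2 and its proof]{KNS}, \eqref{eq:EB} implies the quadratic
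growth condition
\begin{equation}\label{eq:QG}
\dist(y,\Y)^2\le4\gamma\,\Delta(y).
\end{equation}
Conversely, quadratic growth implies an error bound, because
$\Delta(y)\le\norm{\nabla\Psi(y)}\dist(y,\Y)$ by convexity.

\begin{example}\label{ex:sparse}
For~\eqref{eq:sparse}, the map $\nabla f^*$ applies
$S_\lambda(t)=\sign(t)\max\{|t|-\lambda,0\}$ to each component.
By~\eqref{eq:gap},
\[
\Delta(y)=\sum_{j=1}^n\varphi_j(\scp{w_j}{y}),\qquad
\varphi_j(t)=\tfrac12S_\lambda(t)^2-\hat x_jt+\lambda|\hat x_j|+\tfrac12\hat x_j^2\ge0 .
\]
The zero set $I_j$ of $\varphi_j$ is $[-\lambda,\lambda]$ if $\hat x_j=0$, and
the point $\hat x_j+\lambda\sign(\hat x_j)$ otherwise. Integrating
$\varphi_j'=S_\lambda-\hat x_j$ gives
\begin{equation}\label{eq:phi}
\tfrac{\mu_j}{2}\dist(t,I_j)^2\le\varphi_j(t)\le\tfrac12\dist(t,I_j)^2,
\end{equation}
with $\mu_j=1$ in the first case and $\mu_j=|\hat x_j|/(|\hat x_j|+2\lambda)$ in
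the second. By Hoffman's theorem~\cite{H}, the distance to a nonempty polyhedron
is at most a constant times the violation of its constraints. Applied to
$\Y=\{y:\scp{w_j}{y}\in I_j\text{ for all }j\}$, this yields quadratic growth.
So~\eqref{eq:EB} holds for every consistent system, as is well
known~\cite{LY,SL}.
\end{example}

\section{Accelerated Bregman-Kaczmarz and the classical Kaczmarz method}
\label{sec:method}

Split the rows of $\A$ into $M$ blocks, and scale the equations so that every
block has spectral norm at most one. Algorithm~\ref{alg} is the method
of~\cite{TLN,TNL} with uniform sampling. For single rows of unit norm it is
exactly Algorithm~3 of~\cite{TLN} with $x_0^*=\A^\top y_0$. An implementation
stores only the images of $y_k$ and $z_k$ under $\A^\top$.

\begin{algorithm}[ht]
\caption{ARBK, written in dual variables}\label{alg}
\begin{algorithmic}[1]
\STATE choose $y_0\in\RR^m$ and set $z_0=y_0$, $\theta_0=1/M$
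\FOR{$k=0,1,2,\dots$}
\STATE $v_k=(1-\theta_k)y_k+\theta_kz_k$
\STATE draw a block uniformly at random; let $r_k\in\RR^m$ equal
$g_k=\nabla\Psi(v_k)$ on this block and $0$ elsewhere
\STATE $y_{k+1}=v_k-r_k$ and $z_{k+1}=z_k-r_k/(M\theta_k)$
\STATE let $\theta_{k+1}>0$ solve $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$
\ENDFOR
\STATE \textbf{primal iterates:} $x_k^*=\A^\top y_k$ and $x_k=\nabla f^*(x_k^*)$
\end{algorithmic}
\end{algorithm}

The numbers $t_k=1/\theta_k$ satisfy $t_{k+1}=\frac12+(\frac14+t_k^2)^{1/2}$.
Hence $\frac12\le t_{k+1}-t_k\le1$, and
\begin{equation}\label{eq:theta}
\frac1{k+M}\le\theta_k\le\frac2{k+2M}.
\end{equation}
The momentum $p_k=v_k-y_k=\theta_k(z_k-y_k)$ satisfies $p_0=p_1=0$ and, for
$k\ge1$,
\begin{equation}\label{eq:p}
p_{k+1}=\beta_k(p_k-s_kr_k),\qquad
\beta_k=\frac{\theta_{k+1}(1-\theta_k)}{\theta_k},\qquad
s_k=\frac{1/M-\theta_k}{1-\theta_k}.
\end{equation}
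For $k\ge1$ both $\beta_k$ and $s_k$ are positive and nondecreasing, with
$s_k\le1/M$ and
\begin{equation}\label{eq:beta}
(1-\theta_k)^3\le\beta_k^2=(1-\theta_{k+1})(1-\theta_k)^2\le(1-\theta_{k+1})^3 .
\end{equation}

\begin{remark}\label{rem:nest}
For $M=1$ the iteration reads $y_{k+1}=v_k-\nabla\Psi(v_k)$,
$v_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k)$, with $\beta_0=0$. This is Nesterov's
method. Lemma~\ref{lem:energy} and Theorems~\ref{thm:six} and~\ref{thm:linear}
use only that $f^*$ is convex with $1$-Lipschitz gradient and that
$\Y\neq\emptyset$. With $\A=\mathbf I$ and $b=0$ they therefore apply to every
smooth convex function which has a minimizer, at the step size $1/L$.
\end{remark}

Write $\Delta_k=\Delta(y_k)$. The potential and the kinetic energy are
\[
V_k=\Delta_k+\frac{\sigma^2}{20M}\norm{\Pi(x_k-\hat x)}^2,\qquad
K_k=\frac{M\norm{Pp_k}^2}{2\beta_{k-1}^2s_{k-1}}\quad(k\ge2),\qquad K_1=0,
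\]
and the total energy is $H_k=V_k+K_k$. The second term of $V_k$ is a multiple
of the squared distance from $x_k$ to the solution set of~\eqref{eq:LS}. Since
$\sigma^2\le\norm{\A}^2\le M$, \eqref{eq:gap} gives
$\Delta_k\le V_k\le1.1\,\Delta_k$.

\begin{lemma}\label{lem:energy}
We always have $\Delta_{k+1}\le\Delta(v_k)$, and for $k\ge1$
\begin{equation}\label{eq:energy}
\EE_kH_{k+1}\le V_k+(1-\theta_k)^3K_k
-\frac{\sigma^2}{120M^2}\Big(\norm{\nabla\Psi(y_k)}^2+\norm{\nabla\Psi(v_k)}^2\Big).
\end{equation}
For $k\ge2$ this holds for a step taken from an arbitrary pair $(y_k,z_k)$.
\end{lemma}

\begin{proof}
We drop the index from $g_k,r_k,p_k$. Note that $g\in\mathcal R(\A)$ and
\[
\EE_kr=g/M,\qquad \EE_k\norm r^2=\norm g^2/M,\qquad
\scp gr=\norm r^2,\qquad \norm{\A^\top r}\le\norm r .
\]
Let $\tilde x=\nabla f^*(\A^\top v_k)$, and define $e'$ and $e''$ by
\begin{equation}\label{eq:shadow}
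\tilde x=x_k+e',\qquad x_{k+1}=\tilde x-\A^\top r+e'' .
\end{equation}
If $e'=e''=0$, then~\eqref{eq:shadow} is a classical Kaczmarz step.

\emph{The errors $e',e''$ cost energy.} The two sides of~\eqref{eq:two} give
\[
\Delta(v_k)\le\Delta_k+\scp gp-\tfrac12\norm{e'}^2,\qquad
\Delta_{k+1}\le\Delta(v_k)-\tfrac12\norm r^2-\tfrac12\norm{e''}^2 .
\]
The second inequality proves the first claim. By~\eqref{eq:p}
and~\eqref{eq:beta},
\[
\EE_kK_{k+1}=\frac{M}{2s_k}\EE_k\norm{P(p-s_kr)}^2
\le\frac{M}{2s_k}\norm{Pp}^2-\scp gp+\frac{s_k}2\norm g^2
\le(1-\theta_k)^3K_k-\scp gp+\frac{\norm g^2}{2M}.
\]
When these three estimates are added, all terms containing $g$ cancel:
\begin{equation}\label{eq:first}
\EE_k[\Delta_{k+1}+K_{k+1}]\le\Delta_k+(1-\theta_k)^3K_k
-\tfrac12\big(\norm{e'}^2+\EE_k\norm{e''}^2\big).
\end{equation}

\emph{The Kaczmarz step reduces infeasibility.} Put $\xi_k=\Pi(x_k-\hat x)$,
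$\tilde\xi=\Pi(\tilde x-\hat x)$ and $a=\sigma^2/M\le1$. Then $g=\A\tilde\xi$,
so that
\[
a\norm{\tilde\xi}^2\le\norm g^2/M,\qquad
\EE_k\norm{\tilde\xi-\A^\top r}^2\le\norm{\tilde\xi}^2-\norm g^2/M .
\]
Young's inequality, applied to~\eqref{eq:shadow}, gives
\begin{align*}
\norm{\tilde\xi}^2&\le\norm{\xi_k}^2+2\scp{\tilde\xi}{e'}
\le\norm{\xi_k}^2+\tfrac a4\norm{\tilde\xi}^2+\tfrac4a\norm{e'}^2,\\
\norm{\xi_{k+1}}^2&\le(1+\tfrac a4)\norm{\tilde\xi-\A^\top r}^2
+(1+\tfrac4a)\norm{e''}^2 .
\end{align*}
Together,
\[
\EE_k\norm{\xi_{k+1}}^2\le\norm{\xi_k}^2-\frac{\norm g^2}{2M}
+\frac5a\big(\norm{e'}^2+\EE_k\norm{e''}^2\big).
\]
We multiply by $a/20$ and add~\eqref{eq:first} to get
\[
\EE_kH_{k+1}\le V_k+(1-\theta_k)^3K_k-\frac{\sigma^2}{40M^2}\norm g^2
-\tfrac14\norm{e'}^2 .
\]
Since $\norm{\nabla\Psi(y_k)}^2=\norm{g-\A e'}^2\le2\norm g^2+2M\norm{e'}^2$,
this implies~\eqref{eq:energy}.
\end{proof}

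In particular, $(H_k)_{k\ge1}$ is a nonnegative supermartingale. As
$\Delta_1\le\Delta(v_0)=\Delta_0$, we have
\begin{equation}\label{eq:start}
\EE H_k\le\EE H_1\le1.1\,\Delta_0\qquad(k\ge1).
\end{equation}

\section{Convergence results without restarts}\label{sec:conv}

Throughout this section we assume~\eqref{eq:EB} and put
\[
\eta=\frac{\sigma^2}{120\,\gamma M^2}\le\frac1{120M},\qquad
k_0=\lceil14/\eta\rceil .
\]
By~\eqref{eq:theta}, $\theta_k\le\theta_{k-1}\le2/k\le\eta/7$ for $k\ge k_0$.

\begin{theorem}\label{thm:six}
For all $k\ge1$ the iterates of ARBK satisfy
\[
\tfrac12\EE\norm{x_k-\hat x}^2\le\EE D_f^{x_k^*}(x_k,\hat x)
\le\Big(\frac{30}{\eta k}\Big)^6D_f^{x_0^*}(x_0,\hat x).
\]
Moreover $\sum_kk^6\,\EE D_f^{x_k^*}(x_k,\hat x)<\infty$. Hence
$\norm{x_k-\hat x}^2=o(k^{-6})$, both in expectation and almost surely.
\end{theorem}

\begin{proof}
The term subtracted in~\eqref{eq:energy} is at least $\eta\Delta_k$. For
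$k\ge k_0$ we have $3\theta_kV_k\le\frac\eta2\Delta_k$, and therefore
\[
\EE_kH_{k+1}\le(1-\theta_k)^3H_k-\tfrac\eta2\Delta_k .
\]
Because $(1-\theta_k)^3=t_{k-1}^6/t_k^6$, this means
\begin{equation}\label{eq:tele}
t_k^6\,\EE_kH_{k+1}+\tfrac\eta2t_k^6\Delta_k\le t_{k-1}^6H_k .
\end{equation}
Taking expectations and summing proves $\sum_kk^6\EE\Delta_k<\infty$, so the
series $\sum_kk^6\Delta_k$ also converges almost surely. Further,
$t_{k-1}\ge k/2$ and $t_{k_0-1}\le14/\eta+M\le14.01/\eta$. For $k\ge k_0$,
\eqref{eq:tele} and~\eqref{eq:start} thus give
\[
\EE\Delta_k\le1.1\Big(\frac{t_{k_0-1}}{t_{k-1}}\Big)^6\Delta_0
\le\Big(\frac{30}{\eta k}\Big)^6\Delta_0 .
\]
For $k<k_0$ the bound follows from~\eqref{eq:start}.
\end{proof}

\begin{remark}
The almost sure statement needs~\eqref{eq:EB} only on each sublevel set
$\{\Delta\le R\}$, with $\gamma$ depending on $R$. Indeed, \eqref{eq:tele} then
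holds until $H_k$ first exceeds $R$, and a nonnegative supermartingale is almost
surely bounded.
\end{remark}

The exponent $6$ has a simple meaning. Momentum parallel to $\Y$ meets no
resistance and decays only like $\beta_1\cdots\beta_k$, which is of order
$k^{-3}$. When the iterate reaches the boundary of $\Y$, this momentum produces
an error of the same order. If there is no room for such motion, the rate is
linear.

\begin{theorem}\label{thm:linear}
Suppose that the multiplier is unique up to the kernel of $\A^\top$. Then for
all $k\ge1$
\[
\tfrac12\EE\norm{x_k-\hat x}^2\le\EE D_f^{x_k^*}(x_k,\hat x)
\le120\exp\Big(-\frac{\sigma^2k}{360\,\gamma M^2}\Big)D_f^{x_0^*}(x_0,\hat x).
\]
\end{theorem}

\begin{proof}
Now $\dist(y,\Y)=\norm{P(y-\hat y)}$. By~\eqref{eq:EB} and~\eqref{eq:QG},
$\scp{g_k}{v_k-\hat y}\le2\gamma\norm{g_k}^2$. Let
$X_k=\scp{Pp_k}{y_k-\hat y}$. We expand
$X_{k+1}=\beta_k\scp{P(p_k-s_kr_k)}{v_k-\hat y-r_k}$ and drop the term
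$\beta_ks_k\norm{Pr_k}^2\ge0$. This gives
\begin{align*}
\EE_kX_{k+1}&\ge\beta_k\Big(X_k+\norm{Pp_k}^2-\tfrac1M\scp{Pp_k}{g_k}
-\tfrac{s_k}M\scp{g_k}{v_k-\hat y}\Big)\\
&\ge\beta_k\Big(X_k+\tfrac12\norm{Pp_k}^2\Big)-\frac{5\gamma}{2M^2}\norm{g_k}^2 .
\end{align*}
Put $\tau=\sigma^2/(300\gamma)=0.4\,\eta M^2$ and $L_k=H_k-\tau X_k$. From
$K_k\ge\frac12M^2\norm{Pp_k}^2$ and~\eqref{eq:QG},
\[
\tau|X_k|\le\frac{2\tau}M\sqrt{2\gamma K_k\Delta_k}
\le\frac{\tau\sqrt{2\gamma}}MH_k\le\frac{H_k}{200}.
\]
By the choice of $\tau$, the term with $\norm{g_k}^2$ is absorbed
by~\eqref{eq:energy}, and we obtain
\[
\EE_kL_{k+1}\le L_k+\tau(1-\beta_k)|X_k|-\eta\Delta_k
-\tfrac12\tau\beta_k\norm{Pp_k}^2 .
\]
Let $k\ge k_0$. Then $1-\beta_k\le2\eta/7$ and $\theta_{k-1}\le1/(840M)$, so that
\[
\tfrac12\tau\beta_k\norm{Pp_k}^2
=0.4\,\eta\,\beta_k\beta_{k-1}^2Ms_{k-1}K_k\ge0.38\,\eta K_k .
\]
Since also $\Delta_k\ge0.9\,V_k$, we get
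$\EE_kL_{k+1}\le L_k-0.37\,\eta H_k\le(1-\eta/3)L_k$. With~\eqref{eq:start} and
$\eta k_0\le14.01$,
\[
\EE\Delta_k\le\tfrac{201}{199}\cdot1.1\,e^{-\eta(k-k_0)/3}\Delta_0
\le120\,e^{-\eta k/3}\Delta_0 .
\]
For $k<k_0$ the same estimate follows from~\eqref{eq:start}.
\end{proof}

We turn to the sparse objective. Let $\hat J$ be the support of $\hat x$, and let
\[
d=\rank\A-\rank\A_{\hat J}.
\]
If $d=0$, Theorem~\ref{thm:linear} applies. In sparse recovery, however, $d$ is
positive. The next result shows that, even then, very few iterates are
inaccurate.

\begin{theorem}\label{thm:count}
Let $f$ be given by~\eqref{eq:sparse}. For every consistent system and every
$y_0$ there is a constant $C$ such that, for $0<\varepsilon\le\frac12$,
\[
\EE\,\#\big\{k\ge0:\ D_f^{x_k^*}(x_k,\hat x)>\varepsilon\big\}
\le C\log^{d+1}(1/\varepsilon).
\]
In particular, the first $k$ with $\norm{x_k-\hat x}^2\le2\varepsilon$ has
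expectation at most $C\log^{d+1}(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Positive constants $c,C$ may change from line to line, but do not depend on $k$,
on $\varepsilon$ or on the random choices. The symbol $\asymp$ means equality up
to such factors. We always take $k\ge2$.

Call $J\subseteq[n]$ \emph{closed} if it contains $\hat J$ and every $j$ with
$w_j\in\mathcal R(\A_J)$. Its \emph{level} is
$\rho(J)=\rank\A_J-\rank\A_{\hat J}$. The only closed set of level $d$ is $[n]$.
In the notation of Example~\ref{ex:sparse}, define the active set and the
activity at step $k$ by
\[
T_k=\hat J\cup\{j:\varphi_j(\scp{w_j}{v_k})>0\},\qquad
q_k=\Delta(v_k)+\sum_{j\in T_k}\scp{w_j}{p_k}^2 .
\]

\emph{Step 1: one energy for each closed set.} For closed $J$, the function
$\Delta^J(y)=\sum_{j\in J}\varphi_j(\scp{w_j}y)$ is the dual gap of the sparse
problem with data $(\A_J,b)$. This problem has the solution $\hat x_J$ and the
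multiplier $\hat y$. Its blocks have norm at most one, and it satisfies an error
bound by Example~\ref{ex:sparse}. Let $P_J$ be its projector and $H^J_k$ its
energy, evaluated at the actual pair $(y_k,z_k)$. If $\A_J$ has rank zero, then
$\Delta^J=0$ and we set $H_k^J=0$. By~\eqref{eq:phi},
\[
H_k^J\asymp\Delta^J(y_k)+\norm{P_Jp_k}^2\asymp\Delta^J(v_k)+\norm{P_Jp_k}^2 .
\]
For a sufficiently small constant $\kappa>0$ we therefore have
\begin{equation}\label{eq:F}
F_k^J:=H_k^J-\kappa\Delta^J(v_k)\asymp\Delta^J(v_k)+\norm{P_Jp_k}^2 .
\end{equation}
We claim that, if $\kappa$ is small enough,
\begin{equation}\label{eq:safe}
\EE_kF_{k+1}^J\le F_k^J-c\,q_k\qquad\text{whenever }T_k\subseteq J .
\end{equation}
Indeed, $T_k\subseteq J$ implies $\Delta^J(v_k)=\Delta(v_k)$ and
$\nabla\Delta^J(v_k)=g_k$. Step $k$ is then also a step of ARBK for $(\A_J,b)$.
Lemma~\ref{lem:energy} and the error bound of that problem give, for small
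$\kappa$,
\[
\EE_kF_{k+1}^J\le F_k^J-\kappa\big(\Delta^J(y_k)+\Delta(v_k)
+\EE_k\Delta^J(v_{k+1})\big).
\]
We have $v_{k+1}=v_k+\beta_kp_k-(1+\beta_ks_k)r_k$ and
$\norm{r_k}^2\le\norm{g_k}^2\le2M\Delta(v_k)$. So~\eqref{eq:phi} yields
\[
\Delta^J(v_k+\beta_kp_k)\le C\big(\Delta^J(v_{k+1})+\Delta(v_k)\big).
\]
For $j\in T_k$, the number $\scp{w_j}{v_k}$ is not an interior point of $I_j$.
Hence one of the numbers $\scp{w_j}{v_k-p_k}$ and $\scp{w_j}{v_k+\beta_kp_k}$ has
distance at least $\beta_k|\scp{w_j}{p_k}|$ from $I_j$. As $v_k-p_k=y_k$ and
$\beta_k\ge\beta_2>0$, it follows that
$\scp{w_j}{p_k}^2\le C(\Delta^J(y_k)+\Delta^J(v_k+\beta_kp_k))$. This
proves~\eqref{eq:safe}.

\emph{Step 2: at some level the energy drops by a fixed fraction.} Let $J$ be
closed, let $j\in T_k\setminus J$, and let $J'$ be the smallest closed set
containing $J$ and $j$. Then $\rho(J')=\rho(J)+1$ and
$\norm{P_{J'}p}^2\le C(\norm{P_Jp}^2+\scp{w_j}p^2)$ for all $p$. The range
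belonging to the smallest closed set $J_{\min}$ is spanned by the columns in
$\hat J\subseteq T_k$. There are only finitely many closed sets, so
by~\eqref{eq:F} one constant $C_1\ge1$ satisfies
\begin{equation}\label{eq:sub}
F_k^{J'}\le C_1(F_k^J+q_k),\qquad F_k^{J_{\min}}\le C_1q_k .
\end{equation}
For $i=0,\dots,d$ define
\[
G_k^i=\min\big\{(2C_1)^{-\rho(J)}F_k^J:\ J\text{ closed},\ \rho(J)\ge i\big\},
\]
and choose a minimizer $J_i$. Clearly $G_k^0\le\dots\le G_k^d$. Let $i_*$ be the
smallest index such that $T_k\subseteq J_i$ for all $i\ge i_*$. It exists
because $J_d=[n]$, and it is determined before step $k$.

We claim that $G_k^{i_*}\le2C_1q_k$. For $i_*=0$ this follows
from~\eqref{eq:sub}. Otherwise $J=J_{i_*-1}$ misses an active index. The
corresponding set $J'$ competes in the minima of both levels $i_*-1$ and $i_*$.
Minimality of $J$ and~\eqref{eq:sub} give
$2C_1F_k^J\le F_k^{J'}\le C_1(F_k^J+q_k)$. Thus $F_k^J\le q_k$ and
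$G_k^{i_*}\le F_k^{J'}\le2C_1q_k$, as claimed. Applying~\eqref{eq:safe} to the
sets $J_i$, we conclude that
\begin{equation}\label{eq:levels}
\EE_kG_{k+1}^i\le G_k^i-c\,q_k\quad(i\ge i_*),\qquad
\EE_kG_{k+1}^i\le\EE_kG_{k+1}^{i_*}\le2C_1q_k\quad(i<i_*).
\end{equation}

\emph{Step 3: counting.} By~\eqref{eq:levels}, $G_k^d$ is a nonnegative
supermartingale and $q_k\le CG_k^d$. Let $k_*$ be the first $k\ge2$ with
$G_k^d>1/\varepsilon$. The maximal inequality gives
$\PP(k_*<\infty)\le C\varepsilon$. For $W\ge2$ put
\[
\Phi_k=\sum_{i=0}^dW^i\log(1+G_k^i/\varepsilon),\qquad
\bar q_k=\min\{1,q_k/\varepsilon\}.
\]
For $k<k_*$ we bound the conditional expected change of the $i$th logarithm by
Jensen's inequality and~\eqref{eq:levels}. It is at most
\[
\begin{cases}
0,&i>i_*,\\
-c\,q_k/(\varepsilon+2C_1q_k)\le-c_2\bar q_k,&i=i_*,\\
\log(1+2C_1q_k/\varepsilon)\le C_2\bar q_k\log(1/\varepsilon),&i<i_*,
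\end{cases}
\]
where the last line uses $q_k\le C/\varepsilon$. Choose
$W=2+4(C_2/c_2)\log(1/\varepsilon)$. Since $\sum_{i<i_*}W^i\le2W^{i_*-1}$, we
obtain $\EE_k\Phi_{k+1}\le\Phi_k-\frac12c_2\bar q_k$ for $k<k_*$. Consequently
\[
\EE\sum_{2\le k<k_*}\bar q_k\le\frac2{c_2}\EE\Phi_2\le C\log^{d+1}(1/\varepsilon).
\]
Now $\Delta_{k+1}\le\Delta(v_k)\le q_k$. On the event $\{k_*=\infty\}$, the
number of $k$ with $\Delta_k>\varepsilon$ is therefore at most
$3+\sum_{k\ge2}\bar q_k$. By Theorem~\ref{thm:six} and Markov's inequality, the
event $\{k_*<\infty\}$ contributes at most
\[
1+\sum_{k\ge1}\min\Big\{C\varepsilon,\frac C{\varepsilon k^6}\Big\}
\le1+C\sum_{k\ge1}k^{-3}
\]
to the expected number. This completes the proof.
\end{proof}

\section{Worst-case examples}\label{sec:examples}

In the next two theorems, $(\omega_k)$ is any positive sequence that tends to
zero, however slowly. The first theorem shows that Theorem~\ref{thm:six} is
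exact for the sparse objective and single rows.

\begin{theorem}\label{thm:lowsparse}
Let $m=n=M\ge2$, $\A=\mathbf I$ and $b_1=0$, and let $f$ be given
by~\eqref{eq:sparse}. For a residual, hence dense, set of numbers $\delta>0$,
ARBK started from $x_0^*=(\lambda+\delta,0,\dots,0)^\top$ satisfies
\[
\EE\norm{x_k-\hat x}^2>\omega_kk^{-6}\qquad\text{for infinitely many }k .
\]
\end{theorem}

\begin{proof}
For each $N$, the set of $\delta>0$ for which the inequality holds for some
$k\ge N$ is open. By Baire's theorem it suffices to show that it is dense.

The first coordinates of $y_k,z_k,v_k$ evolve on their own, and we denote them by
the same letters. Call step $k$ a \emph{hit} if the first row is drawn. Its
residual is $S_\lambda(v_k)$, so a hit has no effect when $|v_k|\le\lambda$. We
say that step $l$ leaves the \emph{overshoot} $h>0$ if $y_{l+1}=\pm\lambda$ and
$z_{l+1}=\mp(\lambda+h)$. Up to the next effective hit, $z$ is then constant and
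$v_k-z=(y_{l+1}-z)t_l^2/t_k^2$. Thus $v_k$ lies beyond the endpoint $\mp\lambda$
by the signed amount
\[
\psi(k)=h-(2\lambda+h)t_l^2/t_k^2 .
\]
Define
\[
\Gamma_{l,k}(h)=\psi(k)\,t_k/m-2\lambda-h .
\]
If $\Gamma_{l,k}(h)>0$, then $\psi(k)>0$, and a next hit at step $k$ leaves the
overshoot $\Gamma_{l,k}(h)$. The map $\Gamma_{l,k}$ is affine, with
$\Gamma_{l,k}(0)<-2\lambda$. Hence $\Gamma_{l,k}(h)>0$ also forces its slope to
exceed $2\lambda/h$.

\emph{Making the overshoot small.} Fix $\delta_0>0$. A first hit at a large step
$l_1$ leaves the overshoot $h_1=\delta_0(t_{l_1}/m-1)-2\lambda>0$. Given $l=l_j$
and $h=h_j>0$, let $l_{j+1}$ be the first $k>l$ with $\Gamma_{l,k}(h)>0$, and
call this value $h_{j+1}$. Such a $k$ exists since $t_k\to\infty$. As
$\Gamma_{l,l}(h)<0$, we have $\Gamma_{l,k-1}(h)\le0$, and so
\[
h_{j+1}\le\Gamma_{l,k}(h)-\Gamma_{l,k-1}(h)
=\frac{t_k-t_{k-1}}m\Big(h+\frac{(2\lambda+h)t_l^2}{t_kt_{k-1}}\Big)
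\le\frac{0.57}2(1+1.3)h<\tfrac23h_j .
\]
Here we used $\psi(k)>0$, and that $t_{k-1}\ge2$ implies $t_k-t_{k-1}\le0.57$ and
$t_k/t_{k-1}\le1.3$. Hence $h_j\to0$.

Now freeze the times $l_j$ and let $\delta$ vary. Each $h_j$ becomes an
increasing affine function of $\delta$. Its slope tends to infinity with $j$,
while its value at $\delta_0$ tends to zero. Its root $\zeta_j$ therefore tends
to $\delta_0$. For $\delta>\zeta_j$ all of $\delta,h_1(\delta),\dots,h_j(\delta)$
are positive, because each map in the chain is increasing and negative at zero.
So these are the true overshoots for the frozen hit times.

\emph{A late collision.} Fix $j$, put $l=l_j$, and let $\delta\downarrow\zeta_j$.
With probability at least $m^{-l-1}$, the hits up to step $l$ are exactly
$l_1,\dots,l_j$. Let $k$ be the first index after $l$ with $\psi(k)>0$. Then
$k\to\infty$, since $h_j(\delta)\to0$. The rows drawn between steps $l$ and $k$
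do not matter. With probability at least $m^{-2}$, steps $k$ and $k+1$ are not
hits. In that case $y_{k+2}=v_{k+1}$, and the first component of $x_{k+2}-\hat x$
has absolute value
\[
\psi(k+1)>\psi(k+1)-\psi(k)\ge2\lambda(\theta_k^2-\theta_{k+1}^2)
=2\lambda\theta_k^2\theta_{k+1}.
\]
Thus $\EE\norm{x_{k+2}-\hat x}^2\ge4\lambda^2m^{-l-3}(k+1+m)^{-6}$. Since $l$ is
fixed, we have $k\ge N$ and this bound exceeds $\omega_{k+2}(k+2)^{-6}$ once
$\delta$ is close to $\zeta_j$. As $\zeta_j\to\delta_0$, density follows.
\end{proof}

The nonzero starting point can be traded for a linear term in $f$, since
subtracting $\scp{x_0^*}{x}$ from $f(x)$ and starting at zero gives the same
primal iterates. Randomness is not essential either, as the next theorem shows.

\begin{theorem}\label{thm:lownest}
There is a compact convex set $\mathcal C\subset\RR^2$ such that Nesterov's
method of Remark~\ref{rem:nest}, applied to
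$\Psi(y)=\frac14\dist(y,\mathcal C)^2$ from $y_0=(-1,0)$, satisfies
\[
\Psi(y_k)-\min\Psi>\omega_kk^{-6}\qquad\text{for infinitely many }k .
\]
This is ARBK with $M=1$, $\A=\mathbf I$, $b=0$ and
$f(x)=\norm x^2+\max_{u\in\mathcal C}\scp ux$. The error bound holds with
$\gamma=1$, and $\norm{x_k-\hat x}^2=\Psi(y_k)$.
\end{theorem}

\begin{proof}
We have $f^*=\Psi$ and $\nabla\Psi(y)=\frac12(y-\proj_{\mathcal C}y)$. This gives
the last assertions, and $y_{k+1}=\frac12(v_k+\proj_{\mathcal C}v_k)$. We
construct convex polygons $\mathcal C_1\supset\mathcal C_2\supset\dots$ and
indices $j_1<j_2<\dots$ such that the iterates for $\mathcal C_\nu$ have two
properties.
\begin{itemize}
\item[(a)] For $k\ge j_\nu$ we have $v_k\in\mathcal C_\nu$ and $p_k\ne0$. These
iterates move to the right along a line $\ell_\nu$, whose angle of inclination
lies in $[0,1-2^{1-\nu}]$, and converge to an interior point $z$ of
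$\mathcal C_\nu$.
\item[(b)] The projections onto $\mathcal C_\nu$ of the points $y_k$ with
$k\le j_\nu$ and $v_k$ with $k<j_\nu$ lie on or above $\ell_\nu$, and strictly to
the left of $z$.
\end{itemize}
For $\mathcal C_1=[0,1]\times[-1,1]$ the motion is along the horizontal axis. The
abscissas of $v_0,\dots,v_4$ are approximately $-1,-0.5,-0.18,-0.02,0.03$, and
the limit is $z_4\approx(0.13,0)$. So (a) and (b) hold with $j_1=4$.

Given $\mathcal C_\nu$, put $\phi=2^{-\nu-1}$ and take a large $k>j_\nu$. Let the
\emph{wall} be the line through $y_k$ whose angle of inclination exceeds that of
$\ell_\nu$ by $\phi$. Let $\mathcal C_{\nu+1}$ be the part of $\mathcal C_\nu$ on
or above the wall. For large $k$, the projections of $y_0,\dots,y_k$ and
$v_0,\dots,v_{k-1}$ lie on or above $\ell_\nu$ and not to the right of $y_k$.
They therefore belong to $\mathcal C_{\nu+1}$, and the iterates up to $y_k$ and
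$v_k$ are unchanged.

We continue the iteration with the half-plane above the wall in place of
$\mathcal C_{\nu+1}$. The point $v_k$ lies below the wall at depth
$h=\norm{p_k}\sin\phi$. In each step the velocity along the wall is only
multiplied by the momentum coefficient, which tends to $1$ as $k\to\infty$. By
continuity, the signed depths of $y_k,\dots,y_{k+5}$, divided by $h$, tend to
their values for coefficient $1$. These are
\[
0,\quad\tfrac12,\quad\tfrac12,\quad\tfrac14,\quad0,\quad-\tfrac14 .
\]
Let $j=j_{\nu+1}$ be the first index after $k$ for which $v_j$ is on or above the
wall. For large $k$ it equals $k+3$ or $k+4$. Since $y_j$ is below the wall,
$p_j$ points into the half-plane, and from then on the motion follows a line
$\ell_{\nu+1}$. The angle between this line and the wall tends to
$\arctan(\frac14\tan\phi)\in(0,\phi)$.

The whole trajectory after step $k$ has length $\mathcal O(k\norm{p_k})$. By (a)
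and~\eqref{eq:p}, $\norm{p_k}=c_\nu\theta_k\theta_{k-1}^2$, with $c_\nu>0$
independent of $k$. So this length tends to zero. For large $k$, the trajectory
after step $k$ and its projections stay in a small ball around $z$ inside
$\mathcal C_\nu$. This justifies the use of the half-plane and proves (a) for
$\nu+1$.

The line $\ell_{\nu+1}$ crosses the wall between $y_j$ and $v_j$. The coordinate
along the wall increases during the collision. Hence all earlier projections lie
on or above the wall, and not to the right of the crossing point. Since
$\ell_{\nu+1}$ is steeper than the wall, (b) follows. Finally,
\[
\tfrac14\dist(y_{k+1},\mathcal C_{\nu+1})^2=\tfrac1{16}h^2
=\tfrac1{16}c_\nu^2\theta_k^2\theta_{k-1}^4\sin^2\phi
>\omega_{k+1}(k+1)^{-6}
\]
if $k$ is large enough. We fix such a $k$, and this completes the induction.

Let $\mathcal C=\bigcap_\nu\mathcal C_\nu$. The projections in (b) belong to all
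later polygons, so they are also the projections onto $\mathcal C$. Up to index
$j_\nu$, the iterates and their function values for $\mathcal C$ thus agree with
those for $\mathcal C_\nu$.
\end{proof}

The last example shows that the factor $M^2$ in Theorem~\ref{thm:linear} is
necessary. In it we may take $\sigma=\gamma=1$, and BK satisfies
$\EE\norm{x_k-\hat x}^2=(1-1/m)^k\norm{x_0-\hat x}^2$.

\begin{theorem}\label{thm:slow}
Let $m=n=M\ge2$, $\A=\mathbf I$ and $f=\frac12\norm{\cdot}^2$. Then for all
$k\ge1$ the iterates of ARBK satisfy
\[
\EE\norm{x_k-\hat x}^2+\EE\norm{x_{k+1}-\hat x}^2
\ge\frac{m^2}{8(k+m)^4}\Big(1-\frac1{m^2}\Big)^k\norm{x_0-\hat x}^2 .
\]
\end{theorem}

\begin{proof}
After a translation, $b=\hat x=0$, $x_k=y_k$ and $g_k=v_k$. Then
\[
\EE_k\norm{y_{k+1}}^2=\Big(1-\frac1m\Big)\norm{v_k}^2,\qquad
\EE_k\norm{z_{k+1}}^2=\norm{z_k}^2-\frac{2t_k}{m^2}\scp{z_k}{v_k}
+\frac{t_k^2}{m^3}\norm{v_k}^2 .
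\]
Let $Q_k=(1-\theta_k)t_k^2\norm{y_k}^2+m^2\norm{z_k}^2$. Since
$(1-\theta_{k+1})t_{k+1}^2=t_k^2$ and $t_kv_k-z_k=(1-\theta_k)t_ky_k$,
\[
\EE_kQ_{k+1}=\norm{t_kv_k-z_k}^2+(m^2-1)\norm{z_k}^2
\ge(1-\theta_k)(1-m^{-2})Q_k .
\]
We have $Q_0\ge m^2\norm{y_0}^2$ and
$\prod_{j<k}(1-\theta_j)=(1-\frac1m)m^2\theta_{k-1}^2\ge\frac12m^2\theta_k^2$.
Hence
\[
\EE Q_k\ge\tfrac12m^4\theta_k^2(1-m^{-2})^k\norm{y_0}^2 .
\]
On the other hand, $\theta_k^2\norm{z_k}^2\le2\norm{v_k}^2+2\norm{y_k}^2$ and
$\EE\norm{v_k}^2\le2\EE\norm{y_{k+1}}^2$. So
$\theta_k^2\EE Q_k\le4m^2(\EE\norm{y_k}^2+\EE\norm{y_{k+1}}^2)$, and the claim
follows from~\eqref{eq:theta}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the error bound, the exact worst-case mean-square rate of ARBK is
$o(1/k^6)$, and the same rate is exact for Nesterov's method under quadratic
growth. A linear rate in the mean holds when the multiplier is unique. Otherwise
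it requires in general a change of the method, such as the restarts
of~\cite{TNL}. For the sparse objective, the unchanged method nevertheless
reaches every accuracy in polylogarithmic expected time.

These results describe the method as it is, and do not make it faster than a
well-tuned restart. The bounds of Theorems~\ref{thm:six} and~\ref{thm:linear}
take effect only after a number of steps of order $\gamma M^2/\sigma^2$. The
constant in Theorem~\ref{thm:count} depends on column submatrices of $\A$ and may
be large. We do not know whether the exponent $d+1$ in that theorem can be
lowered, or whether almost every single run with $M\ge2$ converges linearly for
the sparse objective.

\end{document}
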